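# Guaranteeing Negative Dynamic Regret for Online Convex Optimization with Time-varying Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online convex optimization with long-term and time-varying constraints, dynamic regret is measured against the per-slot minimizers. These cannot move resources between rounds, so the regret can be negative. We ask when an online algorithm can guarantee negative regret without weakening its worst-case bounds. We give an algorithm with constraint violations $V_g+O(1)$ and regret $O(1+V_x)-[\Gamma-O(V_f)]_+$. Here $V_x$, $V_f$ and $V_g$ are the variations of the minimizers, losses and constraints, and $\Gamma\ge0$ grows as the per-slot Lagrange multipliers oscillate. The algorithm needs neither the Slater condition nor the time horizon. We characterize all attainable guarantees of this form by a martingale condition.

For environments that cycle $N$ times through regimes lasting $\tau$ rounds each, we find the exact rate. The regret is $-e^{(\kappa+o(1))N}$ up to the critical number of cycles $\kappa^{-1}\ln\tau$, for an explicit $\kappa$. From then on the algorithm asymptotically saves as much per cycle as the offline optimum. No algorithm with comparable worst-case bounds does better, even if it is designed for the given regimes.

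## 1 Introduction

In online convex optimization (OCO) with long-term constraints, an agent minimizes its accumulated loss and has to satisfy the constraints only in total. When the constraints vary with time, the usual benchmark solves each round's constrained problem separately. The agent therefore has a freedom that the benchmark lacks. A data center, for example, can do extra work when energy is cheap and less when it is expensive.

Liu, Wu, Huang and Fang [1, Section 2.1] point out that dynamic regret can be negative, and they regard this as desirable. However, their upper bounds are nonnegative and increase with the variation of the environment, as do the later bounds in Table 1. This paper shows that negative regret can be guaranteed, and determines how fast it can grow.

| Reference | Regret | Constraint violations | Slater-free | Bound can be negative |
|---|---|---|---|---|
| [1] | $O(\sqrt{T(1+V_x)})$ | $O(\max\{T^{3/4},V_g\})$ | yes | no |
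| [1] | $O(\sqrt T(1+V_x+V_g))$ | $O(1)$ | no | no |
| [5] | $O(\sqrt{T(1+V_x)})$ | $O(1+V_g)$ | yes | no |
| [6] | $O(\sqrt{T(1+V_x)})$ | $O(\sqrt{T(1+V_x)})$ | yes | no |
| Play the last minimizer | $O(1+V_x)$ | $O(1+V_g)$ | yes | no |
| Thm. 1 | $O(1+V_x)-[\Gamma-O(V_f)]_+$ | $O(1+V_g)$ | yes | yes |
| Thm. 3 | $O(1+V_x+V_g)-[\Gamma'-O(V_f)]_+$ | $O(1)$ | no | yes |

*Table 1. Bounds against the per-slot minimizers. The gains $\Gamma$ and $\Gamma'$ can be linear in $T$. The works [5, 6] control the stronger violation that allows no cancellation, and they use only gradients of the losses.*

### 1.1 Prior work

Long-term constraints were introduced into OCO by Mahdavi et al. [3]. Yu and Neely [4] obtained bounded violations for time-invariant constraints with a virtual queue.

**Time-varying constraints.** Chen et al. [2] bounded dynamic regret under a strengthened Slater condition. Liu et al. [1] gave a parameter-free virtual-queue algorithm without that condition, and obtained bounded violations with it. Later work treats violations without cancellation [5], arbitrary feasible comparator sequences [6], predictions and memory [7], and zero violation under slow drift [8]. All these comparators are feasible in every round. With full information, playing the last minimizer already gives the fifth row of Table 1 (see [19] for this rule without long-term constraints). We claim no novelty for that row.

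**Benchmarks that move resources.** Mannor et al. [9] showed that comparators which are feasible only on average cannot in general be matched. Neely [10] and Liakopoulos et al. [11] compete with comparators that are feasible over windows. Such results can imply negative dynamic regret on particular instances. However, their bound on the loss or on the violations grows polynomially in $T$, even when the environment hardly changes.

**Borrowed ideas.** Defining a potential as a supremum over martingales is Burkholder's method; see [12] for online learning and [13] for pathwise inequalities. Super-replication duality with convex trading costs appears in [22], and convex potentials serve as market makers in [17]. Compounding across price crossings goes back to Dubins [14]. For one frictionless security, our exponent $\kappa$ is the one in Vovk [15, Proposition 2]. The bound on growth is a price argument in the style of von Neumann [16]. Our protection against unpredictable losses adapts the baseline rule of Sani et al. [18].

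These works leave the following question open. *By how much can an online algorithm be guaranteed to beat the per-slot minimizers, if on every instance its regret and violations must stay bounded by the variation of the environment?*

### 1.2 Contributions

- We develop a virtual queue with memory, which subtracts a gain $\Gamma$ from the regret at a constant cost in the worst case (Theorem 1).
- The gain is built from a reward on paths of multipliers. We prove that a reward is attainable if and only if it satisfies a martingale inequality (Theorems 1 and 2).
- Under a Slater condition weaker than that of [1, 2], the violations become $O(1)$ (Theorem 3).
- In cyclic environments, we determine the optimal exponent of the negative regret, the threshold at which it becomes linear, and its leading constant beyond the threshold. One algorithm attains all three without knowing the environment (Theorem 4).

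## 2 Problem setup

### 2.1 Formulation

In round $t$ the agent chooses $x_t\in\chi$. It then observes a loss $f_t$ and constraints $g_t=(g_{t,1},\dots,g_{t,K})$ in full. The underlying offline problem is
$$\min_{x_1,\dots,x_T\in\chi}\ \sum_{t=1}^T f_t(x_t)\quad\text{s.t.}\quad\sum_{t=1}^T g_t(x_t)\le 0.\tag{P1}$$
Let $x_t^*$ minimize $f_t$ over $\{x\in\chi:g_t(x)\le0\}$, with the same choice in identical rounds. The metrics are
$$\mathrm{Reg}=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big),\qquad \mathrm{Vio}_k=\sum_{t=1}^Tg_{t,k}(x_t).$$
The regularities are
$$V_x=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|,\qquad V_g=\sum_{t=2}^T\sup_\chi\|g_t-g_{t-1}\|,\qquad V_f=\sum_{t=2}^T\sup_\chi|f_t-f_{t-1}|.$$

We call a vector $p\in\mathbb R_+^K$ a *price*, write $p[k]$ for its coordinates, and put $p[0]=1$. The *gap* of round $t$ at price $p$ is
$$d_t(p)=\max_{x\in\chi}\big\{f_t(x_t^*)-f_t(x)-p\cdot g_t(x)\big\}.$$
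It is convex and nonnegative, and it vanishes exactly at the Lagrange multipliers of round $t$. By the minimax theorem, the optimum of (P1) lies below $\sum_tf_t(x_t^*)$ by exactly $\inf_{p\ge0}\sum_td_t(p)$.

An online agent can secure only part of this difference. To describe that part, let $\mathcal P=(0,\infty)^K$.

**Definition 1.** A *reward* is a map $\Psi$ from finite sequences in $\mathcal P$ to $[0,\infty)$ that is lower semicontinuous on each $\mathcal P^n$ and does not decrease when a term is inserted anywhere. Its *gain* on an instance is
$$\Gamma_\Psi=\inf_{p_1,\dots,p_{T-1}\in\mathcal P}\Big\{\sum_{t=1}^{T-1}d_t(p_t)+\Psi(p_1,\dots,p_{T-1})\Big\}.$$
The reward is *$c$-fair* if
$$\mathbb E\,\Psi(Z_1,\dots,Z_n)\le c\,(1+\|\mathbb EZ_1\|_1)$$
for every finite martingale, meaning a martingale of finite length that takes finitely many values, all in $\mathcal P$.

A typical reward counts oscillations. A price path that follows oscillating multipliers has a large reward, and a path that stays away from them has large gaps. Either way the gain is large.

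### 2.2 Assumptions

We use the standing assumptions of [1].

**Assumption 1.** The set $\chi$ is compact and convex, with diameter $R$. All $f_t$ and $g_{t,k}$ are convex and $G$-Lipschitz, with $|f_t|\le F$ and $\|g_t\|\le F$ on $\chi$. Every round has a feasible point.

## 3 Algorithm

For a finite sequence $\omega$ in $\mathcal P$, write $\omega p$ for $\omega$ followed by $p$. For a concave function, $\partial$ denotes the superdifferential.

**Definition 2.** A *potential* for $\Psi$ with *capital* $c$ is a family of concave functions $U_\omega:\mathcal P\to[0,\infty]$ such that, for all $\omega$, $p$ and $q$:

- **(U1)** $U_\emptyset(p)\le c(1+\|p\|_1)$ and $U_\omega(p)\ge\Psi(\omega)$;
- **(U2)** $U_{\omega p}\ge U_\omega$ and $U_{\omega p}(p)=U_\omega(p)$;
- **(U3)** the map $p\mapsto U_{\omega p}(q)$ is lower semicontinuous.

> **Algorithm 1: VQM (virtual queue with memory)**
>
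> **Initialize** $x_1\in\chi$, $Q_0=-(c+1)\mathbf 1$ and $\theta_1=1$. After observing round $t=1,2,\dots$:
>
> 1. Define
> $$W_t(p)=U_{p_1\dots p_{t-1}}(p)+2\sum_{k=1}^K\sqrt{p[k]},\qquad e_t(p)=\max_{\sigma\in[\theta_t,1]}\{\sigma d_t(p)-4F(\sigma-\theta_t)\}.$$
> 2. Update the dual iterate: $p_t=\arg\max_{p\in\mathcal P}\{p\cdot Q_{t-1}+W_t(p)-e_t(p)\}$.
> 3. Choose $y_t$ attaining the maximum in $d_t(p_t)$ and $\sigma_t$ attaining the maximum in $e_t(p_t)$, such that $Q_t=Q_{t-1}+\sigma_tg_t(y_t)$ satisfies $-Q_t\in\partial W_t(p_t)$.
> 4. Play $x_{t+1}=(1-\sigma_t)x_t^*+\sigma_ty_t$.
> 5. On seeing $f_{t+1}$, set
> $$\zeta_t=(f_{t+1}-f_t)(y_t)-(f_{t+1}-f_t)(x_t^*),\qquad a_t=\min\{d_t(p_t),4F\}-\zeta_t,$$
> $$\theta_{t+1}=\min\big\{1,\ \theta_t\big(1+a_t/(8F)\big)\big\}.$$

Steps 2 and 3 form a drift-plus-penalty step with the Lyapunov function
$$L_t(Q)=\sup_{p\in\mathcal P}\{p\cdot Q+W_t(p)\}.$$
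When $\theta_t=1$, the point $y_t$ minimizes $f_t(y)+L_t(Q_{t-1}+g_t(y))$.

An ordinary virtual queue has a fixed quadratic Lyapunov function. Its price is then a function of the backlog, so a slow round trip of the backlog earns almost nothing at those prices. Here the Lyapunov function rises as prices oscillate. By (U2) and Lemma 1 below, it never rises at the current backlog, so the change is free.

The share $\theta_t$ protects the agent when $f_t$ is a poor forecast of $f_{t+1}$. Any share above $\theta_t$ is charged the largest possible forecast error, which is $4F$.

## 4 Results

We first state the general guarantee and its converse. We then treat the Slater condition, and finally compute the exact rate in cyclic environments. The lemmas are proved in the Appendix.

### 4.1 Main results

**Theorem 1.** *Every $c$-fair reward $\Psi$ has a potential with capital $c$. Under Assumption 1, VQM with any potential for $\Psi$ of capital $c$ ensures, for all $T$ and $k$,*
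$$\mathrm{Reg}\le GV_x+C_0-\big[\Gamma_\Psi-10V_f\big]_+,\qquad \mathrm{Vio}_k\le V_g+F+c+1,$$
*where $C_0=10F+K+c$.*

**Theorem 2.** *Let $\Psi$ be a reward and $C$ a constant. Suppose that for each $T$ some algorithm ensures*
$$\mathbb E\,\mathrm{Reg}\le C(1+V_x+V_f+V_g)-\Gamma_\Psi,\qquad \mathbb E\,\mathrm{Vio}_k\le C(1+V_x+V_f+V_g)\quad(1\le k\le K)$$
*on all instances with $\chi=[-1,1]^K$ and $F=G=1$. Then $\Psi$ is $C$-fair. This holds even if the algorithm is randomized and sees $(f_t,g_t)$ before choosing $x_t$.*

Thus every martingale inequality for a reward gives a negative-regret guarantee, and every guarantee of this form arises in that way. Since $V_x\le\sqrt{RTV_x}$, Theorem 1 implies both cases of [1, Theorem 1] before the gain is subtracted. VQM uses neither $T$ nor any regularity, so it needs no doubling trick.

Cancellation in $\mathrm{Vio}_k$ is essential. If $\lambda_t$ is a multiplier of round $t$, then $\mathrm{Reg}\ge-\sum_t\lambda_t\cdot[g_t(x_t)]_+$.

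**Proof of Theorem 1.** Prices are set by the algorithm, and a round may absorb only part of a desired trade. The backlog can therefore stop anywhere inside a kink of the potential. The first lemma shows that updating the history is harmless even then.

**Lemma 1 (Properties of potentials).** *Every $c$-fair reward has a potential with capital $c$. Every potential is finite and satisfies $\partial U_\omega(p)\subseteq\partial U_{\omega p}(p)$.*

**Lemma 2 (Properties of the virtual queue).** *Steps 2 and 3 are well defined. For all $t$, we have $Q_t\le0$ and*
$$\sum_{s=1}^tp_s\cdot(Q_s-Q_{s-1})\ge\Psi(p_1,\dots,p_t)-c-K.$$

**Lemma 3 (Cost of forecast errors).** *VQM ensures*
$$\sum_{t<T}\sigma_t\big(d_t(p_t)-\zeta_t\big)\ge\max\Big\{-8F,\ \sum_{t<T}d_t(p_t)-10V_f\Big\}.$$

By the choice of $y_t$, we have $f_t(y_t)-f_t(x_t^*)=-d_t(p_t)-p_t\cdot g_t(y_t)$. Convexity and the Lipschitz bound then give
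$$\begin{aligned}
f_{t+1}(x_{t+1})-f_{t+1}(x_{t+1}^*)&\le G\|x_{t+1}^*-x_t^*\|+\sigma_t\big(f_{t+1}(y_t)-f_{t+1}(x_t^*)\big)\\
&=G\|x_{t+1}^*-x_t^*\|-\sigma_t\big(d_t(p_t)-\zeta_t\big)-p_t\cdot(Q_t-Q_{t-1}).
\end{aligned}$$
Sum over $t<T$, bound the first round by $2F$, and apply Lemmas 2 and 3. Since $\Psi\ge0$,
$$\mathrm{Reg}\le GV_x+C_0-\Big[\sum_{t<T}d_t(p_t)+\Psi(p_1,\dots,p_{T-1})-10V_f\Big]_+.\tag{1}$$
This implies the regret bound.

For the violations, convexity and $g_t(x_t^*)\le0$ give $g_t(x_{t+1})\le Q_t-Q_{t-1}$. Hence
$$\mathrm{Vio}_k\le F+V_g+\sum_{t<T}g_{t,k}(x_{t+1})\le F+V_g+c+1.\tag{2}$$
This completes the proof. ∎

**Proof of Theorem 2.** Fix a finite martingale $Z_1,\dots,Z_n$. Use $n$ blocks of $L$ rounds, and put $\lambda_t=Z_i$ in block $i$. For small $\eta>0$, let
$$f_t(x)=-\eta\,\lambda_t\cdot x,\qquad g_t(x)=\eta x.$$
Assumption 1 holds with $F=G=1$. Moreover $x_t^*=0$, $V_x=V_g=0$, $V_f=O(\eta)$ uniformly in $L$, and $d_t(p)=\eta\|p-\lambda_t\|_1$.

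An action in block $i$ depends only on $Z_1,\dots,Z_i$ and independent randomness. Therefore
$$\mathbb E\Big[\mathrm{Reg}+\sum_{k=1}^KZ_n[k]\,\mathrm{Vio}_k\Big]=\eta\sum_t\mathbb E\big[(Z_n-\lambda_t)\cdot x_t\big]=0.$$
Applying the assumed guarantees conditionally on $Z$ yields
$$\mathbb E\,\Gamma_\Psi\le C(1+O(\eta))(1+\|\mathbb EZ_1\|_1).$$

Now fix a realization of $Z$, and consider a price path whose objective in Definition 1 is at most $\Psi(Z)$. In each block $i$, it has a term within distance $\Psi(Z)/(\eta(L-1))$ of $Z_i$. Its reward is at least the reward of these $n$ terms. Lower semicontinuity gives $\liminf_{L\to\infty}\Gamma_\Psi\ge\Psi(Z)$. Let $L\to\infty$ and then $\eta\to0$. ∎

### 4.2 Slater condition

The bounded violations in [1] require one Slater point common to all rounds, with a margin larger than the variation of consecutive constraints. We allow the point to move.

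**Assumption 2.** There are $\epsilon>0$ and points $\hat x_t\in\chi$ such that $g_t(\hat x_t)\le-\epsilon\mathbf 1$ and $\sup_\chi\|g_{t+1}-g_t\|\le\epsilon$ for all $t$.

> **Algorithm 2.** After round $t$, check whether $\sum_{s\le t}g_{s,k}(x_s)>0$ for some $k$.
>
> - If so, *skip* round $t$: play $x_{t+1}\in\arg\min_{x\in\chi}\max_kg_{t,k}(x)$, leave $Q$ and $\theta$ unchanged, and append no price to the history.
> - Otherwise, perform steps 1–5 of VQM.

**Theorem 3.** *Let $n_0=1+(V_g+F+c+1)/\epsilon$. Let $\Gamma'_\Psi$ be the least value of $\Gamma_\Psi$ after deleting at most $n_0$ of the first $T-1$ rounds. Under Assumptions 1 and 2, Algorithm 2 skips at most $n_0$ rounds and ensures*
$$\mathrm{Reg}\le GV_x+C_0+2Fn_0-\big[\Gamma'_\Psi-10V_f\big]_+,\qquad \mathrm{Vio}_k\le F.$$

The algorithm does not need to know $\epsilon$.

**Proof of Theorem 3.** If round $t$ is skipped, Assumption 2 gives $g_{t+1}(x_{t+1})\le0$. If it is not skipped, all cumulative violations are nonpositive, and the next round adds at most $F$. Induction gives $\mathrm{Vio}_k\le F$.

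Suppose that $n\ge1$ rounds are skipped, and let $t$ be the last of them. Each earlier skipped round $s$ has $g_s(x_{s+1})\le-\epsilon\mathbf 1$. For some $k$, the argument for (2) gives
$$0<\sum_{s\le t}g_{s,k}(x_s)\le F+V_g+c+1-(n-1)\epsilon.$$
Hence $n\le n_0$.

Each skip contributes at most $2F$ to the regret. The proofs of Lemmas 2 and 3 apply unchanged to the remaining rounds. So (1) holds with the sum and the price path restricted to those rounds, and with $2Fn_0$ added. ∎

### 4.3 The exact rate in cyclic environments

We now fix one explicit reward that does not depend on the instance. Regard loss as asset $0$ and the $K$ resources as assets $1,\dots,K$.

- An *order* is a triple $(k,k',r)$, where $r>0$ is rational. It exchanges one unit of asset $k$ for $r$ units of asset $k'$. A price $p$ *triggers* it if $p[k]>r\,p[k']$.
- A *plan* $w$ is a nonempty string of orders $(k_{j-1},k_j,r_j)$, $1\le j\le\ell$, with $k_\ell=0$. Its *yield* is $Y(w)=r_1\cdots r_\ell$.
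- A price sequence *executes* $w$ if some subsequence triggers the orders of $w$ one after another.

Enumerate all finite strings of orders, including the empty one, as $s_0,s_1,\dots$. Consider the tuples $(i_1,i_2,i_3,n,j)$ of nonnegative integers for which the concatenation $w=s_{i_1}^{\,n}s_{i_2}s_{i_3}^{\,j}$ is a plan. Give each tuple the weight $\pi=\prod_z\frac1{(z+1)(z+2)}$, where $z$ runs over its five entries. The weights sum to at most $1$. Define
$$\Psi^*(\omega)=\sum_{\text{tuples}}\pi\,Y(w)\,\mathbf 1\{\omega\text{ executes }w\}.$$

**Lemma 4.** *$\Psi^*$ is a reward. It has a potential with capital $1$ that is an explicit weighted sum of piecewise linear functions.*

From now on, both algorithms use this potential.

A *cyclic instance* is built from fixed regimes $(f^{(i)},g^{(i)})$, $1\le i\le m$, that satisfy Assumption 1. Each regime is held for a block of $\tau$ rounds, in order, and the whole cycle is repeated $N$ times. Thus $T=m\tau N$ and $V_x+V_f+V_g=O(N)$.

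Let $d^{(i)}$ be the gap of regime $i$. We assume that each regime has a unique Lagrange multiplier $\lambda^{(i)}$, that these lie in $\mathcal P$, and that they are not all equal. With $\lambda^{(m+1)}=\lambda^{(1)}$, put
$$\kappa=\sum_{i=1}^m\ln\max_{0\le k\le K}\frac{\lambda^{(i+1)}[k]}{\lambda^{(i)}[k]},\qquad \gamma=\min_{p\ge0}\sum_{i=1}^md^{(i)}(p),\qquad N_c=\frac{\ln\tau}{\kappa}.$$
Each $d^{(i)}$ is convex with a unique zero. It is therefore coercive, and bounded away from $0$ outside any neighbourhood of $\lambda^{(i)}$. Both $\kappa$ and $\gamma$ are positive, and the optimum of (P1) has regret $-\gamma\tau N$.

Call an algorithm *safe* if its expected regret and violations are $O(1+V_x+V_f+V_g)$ on all instances satisfying Assumption 1, uniformly in $T$. It may be randomized, know $T$, and be designed for the given regimes. VQM is safe by Theorem 1.

**Theorem 4.** *On a cyclic instance, as $\tau\to\infty$ and $N\to\infty$, VQM has the following regret.*

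- *(Case 1) If $N\le N_c$, then $-\mathrm{Reg}=e^{(\kappa+o(1))N}$.*
- *(Case 2) If $N>N_c$, then $-\mathrm{Reg}=\gamma\tau\,\big(N-N_c+o(N)\big)$.*

*The same holds for Algorithm 2 under Assumption 2. For every safe algorithm, $-\mathbb E\,\mathrm{Reg}$ is at most the right-hand side in each case.*

Regret of order $-T$ is thus attainable when $N\ge(1+\varepsilon)N_c$ for a fixed $\varepsilon>0$, and unattainable by safe algorithms when $N\le N_c$. When $N/\ln\tau\to\infty$, VQM solves (P1) up to $o(T)$ in both loss and violations.

**Proof of Theorem 4.** The impossibility rests on the following lemma.

**Lemma 5 (Limit on growth).** *Suppose that the expected regret and violations on a cyclic instance are at most $B\ge1$ after every round. Then, for every integer $0\le n\le N$,*
$$-\mathbb E\,\mathrm{Reg}\le C_1Be^{\kappa n}+\gamma\tau(N-n),$$
*where $C_1$ depends only on the regimes.*

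*Impossibility.* After any round, the instance could continue with $f=g=0$, which adds $O(1)$ to the regularities. A safe algorithm therefore satisfies the hypothesis of Lemma 5 with $B=O(N)$. So does Algorithm 2, by Theorem 3.

For Case 1, take $n=N$. For Case 2, take $n=\lfloor[\ln(\tau/B)]_+/\kappa\rfloor$. Then $Be^{\kappa n}\le\max\{B,\tau\}=o(\tau N)$ and $n\ge N_c-O(\ln N)$.

*Attainability.* Neither algorithm uses the horizon, so we may apply its guarantee after any number $n$ of cycles. Let $\mathrm{Reg}_n$ be the regret at that time. Let $\omega_n$ be the sequence of prices set before the last round of cycle $n$, and let $D_n$ be the sum of their gaps. All but $O(n)$ of these rounds carry a price. Inequality (1), or its version in Theorem 3, gives
$$-\mathrm{Reg}_n\ge D_n+\Psi^*(\omega_n)-O(n).\tag{3}$$

Fix $\eta\in(0,1/2)$. Let $k_i$ attain the $i$-th maximum in the definition of $\kappa$, and put $k_0=k_m$. Rearranging the product gives
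$$\prod_{i=1}^m\frac{\lambda^{(i)}[k_{i-1}]}{\lambda^{(i)}[k_i]}=e^\kappa.$$
Choose positive rationals $r_i<\lambda^{(i)}[k_{i-1}]/\lambda^{(i)}[k_i]$ with $\prod_ir_i\ge e^{(1-\eta)\kappa}$. Let $\alpha$ be the string of the orders $(k_{i-1},k_i,r_i)$. Let $\beta=(k_m,0,r)$ for a positive rational $r<\lambda^{(1)}[k_m]$.

Triggering is an open condition. Hence there is $\delta_0>0$ such that any $p$ with $d^{(i)}(p)<\delta_0$ triggers the $i$-th order of $\alpha$, and also triggers $\beta$ if $i=1$. For $n\le N_c$ and large $\tau$, each block of the first $n$ cycles has at least $\tau/2$ prices in $\omega_n$. Consequently
$$D_n<\delta_0\tau/2\quad\Longrightarrow\quad\omega_n\text{ executes }\alpha^{n-1}\beta.\tag{4}$$

*Case 1.* Apply (4) with $n=N$. Either $D_N\ge\delta_0\tau/2\ge\delta_0e^{\kappa N}/2$, or $\Psi^*(\omega_N)=\Omega(N^{-2}e^{(1-\eta)\kappa N})$. Since $\eta$ is arbitrary, (3) proves the claim.

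*Case 2.* We first use the impossibility result to locate the algorithm's own prices. Let $n=\lfloor(1-\eta)N_c\rfloor$. Lemma 5, applied to the first $n$ cycles, gives $-\mathrm{Reg}_n\le O(ne^{\kappa n})=o(\tau)$. By (3), $D_n=o(\tau)$. By (4), $\omega_n$ executes $\alpha^{n-1}\beta$, whose yield is $\Omega(\tau^{1-2\eta})$.

Next we show that later prices rarely oscillate. Fix a coordinate $k\ge1$ and rationals $0<u<v$, and let $\xi=(0,k,1/u)(k,0,v)$. Suppose that after cycle $n$ this coordinate passes from below $u$ to above $v$ a total of $j$ times. Then $\omega_N$ executes $\alpha^{n-1}\beta\xi^j$, so
$$\Psi^*(\omega_N)=\Omega\big(N^{-2}(j+2)^{-2}\,\tau^{1-2\eta}(v/u)^j\big).$$
On the other hand, (3) and $-\mathrm{Reg}\le2FT$ give $\Psi^*(\omega_N)=O(\tau N)$. Using $(j+2)^2=O((v/u)^{j/2})$ and $\ln\tau<\kappa N$, we obtain
$$j\ln(v/u)\le4\eta\kappa N+o(N).\tag{5}$$

Choose $H$ such that $d^{(i)}(p)\ge\gamma$ for all $i$ whenever $\|p\|_\infty\ge H$. Fix a small rational $\delta>0$, and consider the bands $(u,v)=(l\delta,(l+1)\delta)$ for integers $1\le l\le H/\delta+1$. Call a cycle *quiet* if, for every band, no price coordinate takes both a value below $u$ and a value above $v$ during that cycle.

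Two cycles that fail this test for the same band and coordinate contain an upward passage. By (5), at most $C_\delta\eta N+o(N)$ cycles after cycle $n$ are not quiet, where $C_\delta$ does not depend on $\eta$.

In a quiet cycle, one of two things happens.

- Some coordinate is always at least $H$. Then every price has gap at least $\gamma$.
- Otherwise, all prices lie within $2\delta$, in the maximum norm, of their coordinatewise minimum $\underline p\in[0,H]^K$. Here $\sum_id^{(i)}(\underline p)\ge\gamma$, and the gaps are $KF$-Lipschitz in this norm.

In both cases, the gaps of the cycle sum to at least $\tau(\gamma-2mKF\delta)$, less $O(1)$ for each round without a price. Since $n\le N_c$, inequality (3) gives
$$-\mathrm{Reg}\ge\tau(\gamma-2mKF\delta)\big(N-N_c-C_\delta\eta N-o(N)\big)-O(N).$$
Let $\eta\to0$ and then $\delta\to0$. ∎

## 5 Applications

### 5.1 Online network resource allocation

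The relaxed cloud problem of [1, 2] has constraints $g_t(x)=Ax+b_t$ and time-varying power costs. It allows work to be credited ahead of demand. Real costs are not exactly cyclic, so we give a bound that needs no periodicity.

Fix a constraint $k$, rationals $0<u<v$, and $\nu>0$.

- Round $t$ is *cheap* if some $x$ with $g_t(x)\le0$ has $f_t(x)+u\,g_{t,k}(x)\le f_t(x_t^*)-\nu$.
- Round $t$ is *expensive* if some $x$ with $g_{t,k}(x)\ge0$ satisfies the other constraints and has $f_t(x)+v\,g_{t,k}(x)\le f_t(x_t^*)-\nu$.

Changing the service rate of one data center affects only its own constraint. So a round is cheap when extra service there costs sufficiently less than $u$ per unit. It is expensive when deferring service saves sufficiently more than $v$ per unit.

**Corollary 1.** *Suppose that the first $T-1$ rounds contain $2N$ successive groups of $\tau$ rounds, alternately cheap and expensive, starting with a cheap group. All other rounds are arbitrary. Then*
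$$\Gamma_{\Psi^*}\ge\min_{0\le j\le N}\Big\{\nu\tau(N-j)+c_1\frac{(v/u)^j}{(j+2)^2}\Big\}-1,$$
*where $c_1\in(0,1]$ depends only on $k$, $u$ and $v$.*

*Proof.* In a cheap round, $p[k]\ge u$ implies $d_t(p)\ge\nu$. In an expensive round, $p[k]\le v$ implies $d_t(p)\ge\nu$. So, for any price path, each of the $N$ pairs of groups either contributes at least $\nu\tau$ to the gaps or executes $\xi=(0,k,1/u)(k,0,v)$. If $j\ge1$ pairs execute $\xi$, then the path executes $\xi^j$, which gives the second term. The final $-1$ covers $j=0$. ∎

**Remark 1.** The term $V_f$ in Theorem 1 cannot be replaced by $o(V_f)$. Take $\chi=[-1,1]$, $g_t(x)=x$ and $f_t(x)=-\lambda_tx$, with $\lambda_t$ independent and uniform on $\{1/4,1\}$. Then $V_x=V_g=0$ and $V_f\le T$. Corollary 1 with $\tau=1$, $u=1/2$, $v=3/4$ and $\nu=1/4$ gives $\mathbb E\,\Gamma_{\Psi^*}=\Omega(T)$. Yet every online algorithm has $\mathbb E\,\mathrm{Reg}=-\frac58\mathbb E\,\mathrm{Vio}_1$.

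### 5.2 A data center with two tariffs

Let $\chi=[0,2]$, $g_t(x)=1-x$ and $f_t(x)=h_tx^2/2$. The tariff $h_t$ alternates every $\tau$ rounds between two values $0<h_-<h_+$. Here $x_t^*=1$ and $V_x=V_g=0$, so the earlier bounds in Table 1 promise no saving.

The multiplier of round $t$ is $h_t$, and $d_t(p)=(p-h_t)^2/(2h_t)$ for $0\le p\le2h_t$. Therefore
$$\kappa=\ln\frac{h_+}{h_-},\qquad\gamma=\frac{(h_+-h_-)^2}{2(h_++h_-)}.$$
VQM keeps the violation at most $F+2$. Its saving after $N$ cycles is $(h_+/h_-)^{N+o(N)}$ up to $N=\ln\tau/\ln(h_+/h_-)$. After that, it asymptotically saves the full offline amount $\gamma\tau$ per cycle. If the tariffs instead vary arbitrarily within $[h_-,h_+]$, its regret is still at most $C_0$.

## 6 Conclusion and future work

Negative dynamic regret can be guaranteed in OCO with long-term and time-varying constraints, at a constant cost in the worst case. The attainable rewards are exactly the fair ones. In cyclic environments, one algorithm attains the optimal exponent, threshold and leading constant.

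Our results concern what is attainable, and we prove no bound on running time. With a finite list of plans, each step of VQM is a convex program with a piecewise linear potential, but $\Psi^*$ uses countably many plans. An efficient algorithm with the exact rate is a natural next goal. It also remains open to find the rate when the regimes occur in random order, or when only gradients of the losses are observed.

## Appendix A. Proofs for Section 4.1

### A.1 Preliminary facts

**Fact 1** [20, Theorem 25.6]. For a finite concave function on an open convex set, the superdifferential at $p$ is the closed convex hull of the limits of gradients at points of differentiability tending to $p$.

**Fact 2** [21, Section D.4.4]. Consider a maximum of affine functions whose coefficients depend continuously on an index in a compact set. Its subdifferential at a point is the convex hull of the gradients of the functions attaining the maximum there.

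### A.2 Proof of Lemma 1

*Existence.* For a $c$-fair reward, define
$$U_\omega(p)=\sup\big\{\mathbb E\,\Psi(\omega Z_1\dots Z_n):\ Z\text{ is a finite martingale with }\mathbb EZ_1=p\big\}.$$
Two martingales can be padded to the same length by repeating their last terms, which does not decrease the reward. Mixing them by an initial coin toss then shows that $U_\omega$ is concave.

Fairness and monotonicity under insertion give (U1) and $U_{\omega p}\ge U_\omega$. If $\mathbb EZ_1=p$, then $(p,Z_1,\dots,Z_n)$ is also a martingale with mean $p$. Thus $U_{\omega p}(p)\le U_\omega(p)$, which proves (U2). Finally, $p\mapsto U_{\omega p}(q)$ is a supremum of lower semicontinuous functions, which proves (U3).

*Finiteness.* Let $U$ be any potential. By (U1), $U_\emptyset$ is finite. If $U_\omega$ is finite, then $U_{\omega p}(p)<\infty$ by (U2). For any $q\in\mathcal P$, write $p=\eta q+(1-\eta)q'$ with $\eta\in(0,1)$ and $q'\in\mathcal P$. Concavity and nonnegativity give $\eta U_{\omega p}(q)\le U_{\omega p}(p)<\infty$.

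*Supergradients.* Let $U_\omega$ be differentiable at $p'$. By (U2), every supergradient of $U_{\omega p'}$ at $p'$ is also a supergradient of $U_\omega$ there, and so equals $\nabla U_\omega(p')$. Such a supergradient exists, so for all $q$,
$$U_{\omega p'}(q)\le U_\omega(p')+\nabla U_\omega(p')\cdot(q-p').$$
Let $p'\to p$ along a sequence whose gradients converge to some $s$. By (U3), the continuity of $U_\omega$, and (U2),
$$U_{\omega p}(q)\le U_{\omega p}(p)+s\cdot(q-p).$$
Thus $s\in\partial U_{\omega p}(p)$. This set is closed and convex, so Fact 1 finishes the proof. ∎

### A.3 Proof of Lemma 2

Write $\rho(p)=2\sum_{k=1}^K\sqrt{p[k]}$. We prove by induction that there are $b_t\in\mathcal P$ and a constant $A_t$ with
$$p\cdot Q_{t-1}+U_{p_1\dots p_{t-1}}(p)\le A_t-b_t\cdot p\qquad\text{for all }p\in\mathcal P.\tag{6}$$
For $t=1$, (U1) gives this with $A_1=c$ and $b_1=\mathbf 1$.

*Step 2 is well defined.* The function $J(p)=p\cdot Q_{t-1}+U_{p_1\dots p_{t-1}}(p)-e_t(p)$ is concave and bounded on bounded subsets of $\mathcal P$. It therefore has a finite, concave, upper semicontinuous extension to $\mathbb R_+^K$. By (6) and $e_t\ge0$, the function $J+\rho$ tends to $-\infty$ at infinity, so it attains its maximum.

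Moving from a boundary point $p$ to $(1-\eta)p+\eta\mathbf 1$ gains $2\sqrt\eta$ in one term of $\rho$ and loses only $O(\eta)$ elsewhere. Hence the maximizer lies in $\mathcal P$. It is unique because $\rho$ is strictly concave.

*Step 3 is well defined.* Since $|\zeta_s|\le4F$, we have $a_s\ge-4F$ for all $s<t$, and so $\theta_t>0$. Write
$$e_t(p)=\max_{\sigma\in[\theta_t,1],\ y\in\chi}\big\{\sigma\big(f_t(x_t^*)-f_t(y)-p\cdot g_t(y)\big)-4F(\sigma-\theta_t)\big\}.$$
At $p_t$, the maximizers form a product $\Sigma\times S$. Here $\Sigma$ is an interval of positive numbers, and $S$ is the convex set of minimizers of $f_t+p_t\cdot g_t$.

This combination of convex functions has positive coefficients and is constant on $S$. Hence each $g_{t,k}$ is affine on $S$. It follows that $\{\sigma g_t(y):\sigma\in\Sigma,\ y\in S\}$ is convex, and by Fact 2 it equals $\partial(-e_t)(p_t)$. The optimality condition
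$$0\in Q_{t-1}+\partial W_t(p_t)+\partial(-e_t)(p_t)$$
now provides $\sigma_t$ and $y_t$.

*Induction step and sign.* We have $-Q_t=s+\nabla\rho(p_t)$ for some $s\in\partial U_{p_1\dots p_{t-1}}(p_t)$. By Lemma 1, $s\in\partial U_{p_1\dots p_t}(p_t)$. This gives (6) at time $t+1$, with $b_{t+1}=\nabla\rho(p_t)$. Supergradients of a nonnegative concave function on $\mathcal P$ are nonnegative, so $Q_t\le0$.

*Drift.* We have shown that $-Q_t\in\partial W_{t+1}(p_t)$, and (U2) gives $W_{t+1}(p_t)=W_t(p_t)$. Hence
$$L_{t+1}(Q_t)=p_t\cdot Q_t+W_t(p_t)\le L_t(Q_{t-1})+p_t\cdot(Q_t-Q_{t-1}).$$
Also,
$$L_1(Q_0)\le c+\sup_{p}\{\rho(p)-\|p\|_1\}=c+K.$$
Letting $p\to0$ in the definition of $L_{t+1}$ and using (U1) gives $L_{t+1}(Q_t)\ge\Psi(p_1,\dots,p_t)$. Summing the drift inequality proves the lemma. ∎

### A.4 Proof of Lemma 3

Write $d_t$ for $d_t(p_t)$, and put $\bar d_t=\min\{d_t,4F\}$. Then $e_t(p_t)=d_t-(1-\theta_t)\bar d_t$. Since $\zeta_t\le4F$ and $\sigma_t\ge\theta_t$,
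$$\sigma_t(d_t-\zeta_t)\ge\sigma_td_t-4F(\sigma_t-\theta_t)-\theta_t\zeta_t=(d_t-\bar d_t)+\theta_ta_t.\tag{7}$$

The update gives $\theta_ta_t\ge8F(\theta_{t+1}-\theta_t)$, so $\sum_t\theta_ta_t\ge-8F$. With (7), this proves the first bound.

For the second bound, put $z_t=a_t/(8F)\in[-1/2,1]$. If $z_t\ge0$, then
$$\ln\theta_{t+1}-\ln\theta_t\ge\min\{1-\theta_t,\ z_t/2\}\ge(1-\theta_t)z_t/2.$$
If $z_t<0$, the same difference is at least $-2|z_t|$. These differences sum to $\ln\theta_T\le0$. Therefore
$$\sum_t(1-\theta_t)[a_t]_+\le4\sum_t[-a_t]_+\le4\sum_t|\zeta_t|.$$
Since $\sum_t|\zeta_t|\le2V_f$,
$$\sum_t\theta_ta_t\ge\sum_ta_t-4\sum_t|\zeta_t|\ge\sum_t\bar d_t-10V_f.$$
Combining this with (7) proves the second bound. ∎

## Appendix B. Proofs for Section 4.3

### B.1 Proof of Lemma 4

For a plan $w$ with $\ell$ orders, define the affine functions
$$v_j(p)=r_1\cdots r_j\,p[k_j],\qquad 0\le j\le\ell.$$
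Then $v_0(p)\le1+\|p\|_1$ and $v_\ell\equiv Y(w)$. A price $p$ triggers order $j$ exactly when $v_j(p)<v_{j-1}(p)$.

Define the stage of the plan by $\iota(\emptyset)=0$, and let $\iota(\omega p)$ be the least index that minimizes $v_j(p)$ over $j\ge\iota(\omega)$. Put
$$U^w_\omega(p)=\min_{j\ge\iota(\omega)}v_j(p).$$
This function is concave and nonnegative, and (U2) holds by construction.

At $p$, the indices $j$ with $\iota(\omega)\le j<\iota(\omega p)$ are strictly worse than $\iota(\omega p)$. They remain so nearby. Hence $\iota(\omega p')\ge\iota(\omega p)$ for all $p'$ near $p$, which gives (U3).

If $\omega$ executes $w$, induction shows that the stage is at least $j$ after the $j$-th trigger. Then $\iota(\omega)=\ell$ and $U^w_\omega\equiv Y(w)$. So (U1) holds with capital $1$ for the reward $Y(w)\mathbf 1\{\omega\text{ executes }w\}$.

Concavity and (U1)–(U3) are preserved by the weighted sum $U_\omega=\sum\pi\,U^w_\omega$, whose weights total at most $1$. The finiteness argument in A.2 shows that $U$ is finite, and hence so is $\Psi^*$. Executing a plan is an open condition that survives insertion, so $\Psi^*$ is a reward. ∎

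### B.2 Proof of Lemma 5

Define $s_t\in\mathbb R^{K+1}$ by
$$s_t[0]=B-\mathbb E\sum_{r\le t}\big(f_r(x_r)-f_r(x_r^*)\big),\qquad s_t[k]=B-\mathbb E\sum_{r\le t}g_{r,k}(x_r).$$
By hypothesis, $s_t\ge0$. Write $\langle p,s\rangle=\sum_{k=0}^Kp[k]s[k]$. The definition of the gap gives
$$\langle p,s_t\rangle\le\langle p,s_{t-1}\rangle+d_t(p)\qquad\text{for all }p\ge0.\tag{8}$$

In particular, $\langle\lambda^{(i)},s_t\rangle$ does not increase during a block of regime $i$. At a change of regime, $s_t\ge0$ gives
$$\langle\lambda^{(i+1)},s_t\rangle\le\Big(\max_{0\le k\le K}\frac{\lambda^{(i+1)}[k]}{\lambda^{(i)}[k]}\Big)\langle\lambda^{(i)},s_t\rangle.$$
After $n$ cycles, therefore,
$$\langle\lambda^{(1)},s_{nm\tau}\rangle\le B\,(1+\|\lambda^{(1)}\|_1)\,e^{\kappa n}.$$
All coordinates of $\lambda^{(1)}$ are positive, so every coordinate of $s_{nm\tau}$ is $O(Be^{\kappa n})$.

Let $\bar p$ attain the minimum that defines $\gamma$. Applying (8) with $p=\bar p$ to the remaining cycles gives
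$$-\mathbb E\,\mathrm{Reg}\le s_T[0]\le\langle\bar p,s_T\rangle\le\langle\bar p,s_{nm\tau}\rangle+\gamma\tau(N-n)\le C_1Be^{\kappa n}+\gamma\tau(N-n).$$
This completes the proof. ∎
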